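# Overfitting in adaptive increasingly rare MCMC: sharp error bounds and double descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the independent Metropolis–Hastings sampler whose proposal, a normalizing flow, is refitted at prescribed times by exact maximum likelihood on all previous states. If all importance weights are at most $T$, a fixed flow has mean squared error $O(T/n)$ for bounded integrands. For the adaptation times $j(j+1)/2$, the bound of Hofstadler and Rudolf is $O(T^2/n)$. We show that this loss is real. For the uniform target on $[0,1]$ and suitable smoothed histogram flows, whose size depends on the time horizon, maximum likelihood is as bad as the worst adaptation rule, up to an absolute constant. A family with countably many cells shows that the rate $1/n$ holds throughout their setting if and only if the number of adaptations is $O(\sqrt n)$. For histogram flows with $k$ equal cells and their schedule, we also compute the error as $T\to\infty$ in the range $T\ll n\ll kT$. For every positive, continuous, nonconstant target density and a suitable integrand, it tends to zero for $n\ll T^2$, returns to order one on the scale $n\asymp T^2$, and then decays like $T^2/n$.

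## 1 Introduction

Let $\pi$ be a probability measure with density $p$. Markov chain Monte Carlo (MCMC) methods estimate
$$\pi(h)=\int h(x)p(x)\,dx\qquad\text{by}\qquad \widehat\pi_n(h)=\frac1n\sum_{i=1}^n h(X_i).$$
We measure their quality by
$$e_n=\sup_{0\le h\le1}\mathbb E|\widehat\pi_n(h)-\pi(h)|^2 .$$
A stationary independent Metropolis–Hastings (IMH) chain with proposal density $q$ and $p/q\le T$ has $e_n\le T/(2n)$. To do better, one may represent $q$ by a normalizing flow and train it on the output of the chain [4, 7].

Hofstadler and Rudolf [10, Algorithm 2] consider an adaptive increasingly rare (AIR) version. At the times $j(j+1)/2$, the flow is replaced by the maximum likelihood fit to all states so far. They prove $e_n\le\widetilde C/n$ [10, Proposition 3.7]. If $p/q\le T$ for the whole family, their argument gives $\widetilde C=O(T^2)$. This guarantee is worse, by a factor $T$, than the one for the worst untrained flow.

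Their proof applies to any adaptation rule. One might therefore expect maximum likelihood to admit a better constant and more frequent adaptation. We show that in general it admits neither. The following example describes the mechanism.

**Example 1.1 (Histogram flows).** Divide $[0,1]$ into cells, and consider all densities that are constant on each cell and at least $1/T$. Their quantile functions are piecewise linear flows, as used in [14]. The lower bound is a defensive mixture in the sense of [8].

The fitted density equals $1/T$ on unvisited cells. A state in such a cell is rarely proposed, and the acceptance step compensates by holding it for about $T$ steps. However, the current state belongs to the training data. Each refit raises the proposal density at that state and cancels the compensation.

We prove three results about these flows and their smoothed versions.

1. For the uniform target and any finite horizon, there is a family on which maximum likelihood attains the worst-case error of all adaptation rules, up to an absolute constant (Theorem 3.1). This holds for every deterministic schedule that starts at time one. For the schedule of [10] it gives $e_n\asymp\min\{1,T^2/n\}$.
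2. With countably many cells, the order of the bias persists for all large $n$, up to an arbitrarily slowly vanishing factor (Theorem 3.2). Hence [10, Proposition 3.7] extends to such a schedule exactly when it has $O(\sqrt n)$ adaptations before time $n$ (Corollary 3.4).
3. For $k$ equal cells, positive continuous targets and polynomial schedules, we identify the leading term of the error in an asymptotic regime where most cells are unvisited (Theorem 4.1). It can be of order one when the time between adaptations is comparable to $T$, although the estimator was accurate earlier (Corollary 4.3). We borrow the term *double descent* from [3].

We next discuss earlier work. AIR algorithms were introduced in [6]. For gaps of order $j^\beta$, Theorem 1 there bounds the mean squared error by $O(n^{-\min\{1,2\beta/(1+\beta)\}})$. Almost sure rates are given in [9]. Theorem 3.2 shows that maximum likelihood training does not improve the exponent in [6].

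It is well known that adapting to the current state can cause bias. The standard examples [2, 15] use rules designed for this purpose, and the sampler of [11] deliberately excludes the current state from its training set. Brofos et al. [4] prove ergodicity of flow-based samplers under diminishing adaptation and containment, and they report that adaptation can degrade samples at finite times. Our contribution is to determine the size of this effect for maximum likelihood training.

Other negative results have different causes: multimodality [16], heavy tails [5], failure of containment [12], or kernels that do not preserve $\pi$ [1]. Here all kernels preserve $\pi$ and satisfy a common Doeblin condition.

Section 2 introduces the algorithm and the flows. Section 3 contains the lower bounds, and Section 4 the exact asymptotics. The longer proofs are in the appendix.

## 2 Preliminaries

Let $\nu$ be Lebesgue measure on $\mathcal X=[0,1]$. The target density $p$ is continuous, with minimum $p_->0$ and maximum $p_+$. Throughout, $T\ge2$ is an integer and $\lambda=1/T$. We write $N_t(A)=\#\{i\le t:X_i\in A\}$.

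### 2.1 The adaptive algorithm

The IMH kernel $K_q$ moves from $x$ to $y$ with sub-probability density
$$\kappa(x,y)=\min\{q(y),\,q(x)p(y)/p(x)\},\tag{1}$$
and otherwise stays at $x$. A *schedule* is a deterministic sequence of integers $1=t_1<t_2<\cdots$. *Epoch* $j$ consists of the steps $t_j+1,\dots,t_{j+1}$, where step $i$ produces $X_i$.

**Algorithm 1.** Given a family $\mathcal Q$ of densities, draw $X_1\sim\pi$. For $j=1,2,\dots$:

1. Choose $q\in\mathcal Q$ maximizing $\sum_{i\le t_j}\log q(X_i)$.
2. Use $K_q$ for all steps of epoch $j$.

For $t_j=j(j+1)/2$, this is the sampler analyzed in [10, Proposition 3.7], with $X_0\sim\pi$ and a deterministic initial flow. In particular, none of our lower bounds is caused by a poor initial distribution.

For a horizon $n$, put
$$m(n)=\#\{j:t_j<n\},\qquad L_j=(t_{j+1}\wedge n)-t_j,\qquad D_n(T)=\sum_{j\le m(n)}(L_j\wedge T).$$
Note that $m(n)\le D_n(T)\le\min\{n,\,Tm(n)\}$.

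### 2.2 Cell flows

Partition $\mathcal X$, up to a null set, into finitely or countably many intervals $A_i$, called *cells*. Let $\phi_i$ be a probability density that vanishes outside $A_i$. We require that it equals its maximum on $A_i\setminus E_i$, where
$$\nu(E_i)\le\eta\,\nu(A_i)^2,\qquad \eta=2^{-10}\lambda .$$
That maximum lies between $1/\nu(A_i)$ and $2/\nu(A_i)$. We call $E=\bigcup_iE_i$ the set of *edges*.

**Definition 2.1.** The associated *cell family* consists of the densities
$$q_u=\lambda+\sum_iu_i\phi_i,$$
where $u\ge0$ has finite support and $\sum_iu_i=1-\lambda$. It is a *histogram family* if $\phi_i=\mathbb 1_{A_i}/\nu(A_i)$. It is *smooth* if all $\phi_i$ are continuous.

Every partition carries a smooth family, obtained by taking trapezoids. The quantile function $z_u$ of $q_u$ is then a $C^1$-diffeomorphism that pushes $\nu$ to $q_u$, and $(z_u^{-1})'\ge\lambda$. With finitely many cells, these flows satisfy [10, Assumption 3.6].

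They also satisfy it with countably many cells, since that assumption only asks for a continuous parametrization by a subset of some $\mathbb R^s$. Indeed, map $[2r,2r+1]$ continuously onto the simplex of the first $r$ cells, for each $r$. Such a family is of course infinite-dimensional in the statistical sense.

The likelihood has a maximizer supported on the visited cells. By strict concavity it is unique, unless every $\phi_i$ vanishes at every data point. In that case we put all of $u$ on the cell of $X_1$.

**Lemma 2.2.** *Let $q_u$ be fitted to $X_1,\dots,X_t$. Then:*

*(a) $u_i\,N_t(E^c)\le N_t(A_i)$ for every $i$;*

*(b) if $N_t(A_i\setminus E)\ge1$, then $q_u\ge 1/(2t\,\nu(A_i))$ on $A_i\setminus E$.*

*Proof.* Put $d_i=\sum_{l\le t}\phi_i(X_l)/q_u(X_l)$. By optimality there is a $\mu$ such that $d_i\le\mu$ for all $i$, with equality if $u_i>0$. Hence $\mu u_i\le N_t(A_i)$, and summation gives $\mu\le2t$.

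The numbers $u_i+\lambda\nu(A_i)$ sum to one, and $\nu(A_i)\phi_i\ge1$ on $A_i\setminus E$. Therefore
$$\mu\ge\sum_i(u_i+\lambda\nu(A_i))\,d_i\ge N_t(E^c),$$
which proves (a). Part (b) follows from $d_i\le2t$, because $\phi_i$ and $q_u$ are constant on $A_i\setminus E$. ∎

### 2.3 An upper bound for arbitrary adaptation

Consider a Markov chain $(Y_r)_{r\ge0}$ with invariant law $\pi$ and total variation contraction coefficient at most $1-1/w$. If $0\le h\le1$, then $|\operatorname{Cov}(h(Y_r),h(Y_{r+s}))|\le\frac14(1-1/w)^s$. Thus, for any initial law,
$$\operatorname{Var}\sum_{r=1}^Lh(Y_r)\le\frac{Lw}2,\qquad \sum_{r=1}^L|\mathbb Eh(Y_r)-\pi(h)|\le L\wedge w.\tag{2}$$

The next bound is a routine variant of those in [6, 10]. It serves as our benchmark.

**Proposition 2.3.** *Replace the first step of Algorithm 1 by any rule that chooses, from the past, a density $q$ with $p/q\le w$. Then*
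$$e_n\le \frac wn+2\Big(\frac{D_n(w)}n\Big)^2 .$$
*For a fixed $q$ one has $e_n\le w/(2n)$.*

*Proof.* By (1), $K_q(x,\cdot)\ge\pi/w$, so (2) applies within each epoch. Let $\mathcal F_j$ be the past at the beginning of epoch $j$. Let $S_j$ be the sum of $h(X_i)-\pi(h)$ over the steps $i\le n$ of that epoch.

The variables $h(X_1)-\pi(h)$ and $S_j-\mathbb E[S_j\mid\mathcal F_j]$ are centered and orthogonal, with total variance at most $nw/2$. Moreover, $\sum_j|\mathbb E[S_j\mid\mathcal F_j]|\le D_n(w)$. This proves the first claim. The second follows from (2) and stationarity. ∎

## 3 Mean squared error bounds

In Theorems 3.1 and 3.2 the target is uniform. Every cell family then satisfies $p/q\le T$, and every histogram family contains $p$ itself.

### 3.1 Main results

The first theorem matches Proposition 2.3, combined with $e_n\le1$, up to an absolute constant.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $p\equiv1$. For all $T\ge2$ and $N\in\mathbb N$ there is a finite partition such that, for every cell family on it, every schedule and every $n\le N$, Algorithm 1 satisfies*
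$$e_n\ge c\left[\min\Big\{1,\frac Tn\Big\}+\Big(\frac{D_n(T)}n\Big)^2\right].$$

In the second theorem, one family works for all large $n$.

**Theorem 3.2.** *Let $p\equiv1$ and $T\ge2$. Fix a schedule and a positive sequence $\delta_n\to0$. There is a countable partition such that, for every cell family on it, Algorithm 1 satisfies*
$$e_n\ge\delta_n\Big(\frac{m(n)}n\Big)^2\qquad\text{for all sufficiently large }n.$$

Both proofs are given in Appendix A. The integrand is the indicator of an interval. It is fixed in Theorem 3.1 and depends on $n$ in Theorem 3.2.

### 3.2 Application to AIR schedules

The first consequence concerns the constant in [10, Proposition 3.7].

**Corollary 3.3.** *For $t_j=j(j+1)/2$ and the families of Theorem 3.1,*
$$e_n\asymp\min\{1,T^2/n\}\qquad(n\le N),$$
*with absolute constants. Every fixed member of the same family has $e_n\le T/(2n)$.*

*Proof.* The complete epochs have lengths $j+1$, so $D_n(T)\asymp\min\{n,T\sqrt n\}$ for $n\ge2$. Apply Theorem 3.1 and Proposition 2.3. ∎

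The second consequence concerns the schedule.

**Corollary 3.4.** *For a given schedule, the following are equivalent:*

*(i) $\sup_n ne_n<\infty$ for every target and flow family satisfying the assumptions of [10, Proposition 3.7];*

*(ii) $m(n)=O(\sqrt n)$.*

*Proof.* Under those assumptions, $p/q$ is bounded by a constant $w$, as shown in the proof in [10]. The proof of Proposition 2.3 does not depend on the state space, and $D_n(w)\le wm(n)$. Thus (ii) implies (i).

Suppose that $\rho_n=m(n)^2/n$ is unbounded. Apply Theorem 3.2 with a smooth family and $\delta_n=(1+\max_{i\le n}\rho_i)^{-1/2}$. Then $ne_n\ge\delta_n\rho_n$ for large $n$, and this is unbounded. ∎

For gaps of order $j^\beta$, Theorem 3.2 gives the lower bound $n^{-2\beta/(1+\beta)}$, up to an arbitrarily slowly vanishing factor. If the flow is refitted after every step, it shows that no rate of convergence can be guaranteed, even for $T=2$.

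## 4 Double descent for histogram flows

The preceding examples use cells of very different lengths. We now take the histogram family with $k$ equal cells and a general target. Fix $\beta>0$ and the schedule $t_j=\sum_{i\le j}\lceil i^\beta\rceil$. Fix also a continuous integrand $h$.

We describe the error through a jump process $(\xi_s)_{s\ge0}$ on $\mathcal X\cup\{\partial\}$. It starts at the additional point $\partial$ and jumps from $x$ into $dy$ at rate $J(x,y)\,dy$, where
$$J(\partial,y)=1,\qquad J(x,y)=\min\{1,p(y)/p(x)\}\quad(x\in\mathcal X).$$
This process models one epoch, with time measured in units of $T$. The point $\partial$ stands for the cells visited in earlier epochs.

Write $Jf(x)=\int J(x,y)f(y)\,dy$. Let $\bar h=h-\pi(h)$ on $\mathcal X$ and $\bar h(\partial)=0$. For $\ell>0$ define
$$a_\ell(f)=\int_0^1\!\!\int_0^{\ell v^\beta}\mathbb E[Jf(\xi_s)]\,ds\,dv,$$
$$b(\ell)=(1-e^{-\ell})\frac{a_\ell(p\bar h)}{a_\ell(p)}+\int_0^\ell\mathbb E[\bar h(\xi_s)]\,ds,\qquad B(\ell)=\frac{1+\beta}{\ell}\int_0^1b(\ell v^\beta)\,dv .$$
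The measure $a_\ell$ describes where the visited cells lie. The two terms of $b$ describe the bias before and after the chain first leaves them.

**Theorem 4.1.** *Consider a sequence of triples $(T,k,n)$, and put $m=m(n)$ and $\ell=m^\beta/T$. Suppose that*
$$T\to\infty,\qquad \frac nT\to\infty,\qquad \frac{m^\beta}{\sqrt T}\to\infty,\qquad \frac n{kT}\to0.\tag{3}$$
*Then Algorithm 1 satisfies*
$$\mathbb E\big|\widehat\pi_n(h)-\pi(h)-B(\ell)\big|^2=O(T/n)+o\big(1\wedge\ell^{-2}\big).$$

The proof is in Appendix B. The two terms of $b$ can have opposite signs, so we must check that they do not cancel. Define
$$H(r)=\int_0^1\min\{r,p(y)\}\,dy,\qquad G(r)=\frac{H(r)}{\pi(H\circ p)}-\int_1^r\frac{ds}{H(s)^2}.$$

**Proposition 4.2.** *The functions $b$ and $B$ are continuous. As $\ell\to0$, we have $b(\ell)=O(\ell^2)$ and $B(\ell)=O(\ell)$. As $\ell\to\infty$,*
$$b(\ell)\to b_\infty:=\operatorname{Cov}_\pi(h,G\circ p),\qquad \ell B(\ell)\to(1+\beta)b_\infty .$$
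*The function $G$ is strictly decreasing on $[p_-,p_+]$. In particular, $b_\infty<0$ if $p$ is not constant and $h=p/p_+$.*

*Proof.* For bounded $f$, the map $s\mapsto\mathbb Ef(\xi_s)$ is Lipschitz. We have $J(p\bar h)(\partial)=\bar h(\partial)=0$, and $Jp$ is bounded away from zero. This gives continuity and the behavior at zero.

Since $J(x,y)\ge p(y)/p_+$, the law of $\xi_s$ is within $e^{-s/p_+}$ of $\pi$ in total variation. Also, $\pi(Jf)=\nu(f\cdot H\circ p)$. Hence the first term of $b(\ell)$ tends to $\pi(\bar h\cdot H\circ p)/\pi(H\circ p)$.

Let $\mathcal A$ and $(P_s)$ be the generator and semigroup of $\xi$ on $\mathcal X$. Both are self-adjoint in $L^2(\pi)$. The first jump has law $\nu$, so the second term of $b(\ell)$ tends to
$$\int_0^\infty\nu(P_s\bar h)\,ds=\int_0^\infty\pi\big(\bar h\,P_s(1/p-1)\big)\,ds.\tag{4}$$
Put $\psi(r)=-\int_1^rH(s)^{-2}ds$. Then $-p\,\mathcal A(\psi\circ p)=\Psi\circ p$, where
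$$\Psi(r)=\int_0^1\min\{r,p(y)\}\,\big(\psi(r)-\psi(p(y))\big)\,dy .$$
Using $H'(s)=\nu(p>s)$ and $H(\infty)=1$, we obtain for almost every $r$
$$\Psi'(r)=-\frac1{H(r)}+\int_r^\infty\frac{H'(s)}{H(s)^2}\,ds=-1 .$$
By antisymmetry $\nu(\Psi\circ p)=0$, so $\Psi(r)=1-r$. Thus $-\mathcal A(\psi\circ p)=1/p-1$, and (4) equals $\pi(\bar h\cdot\psi\circ p)$. This identifies $b_\infty$. The limit of $\ell B(\ell)$ follows by dominated convergence.

Finally, let $0<r<p_+$. Then $0<H(r)<1$ and $\pi(p>r)\ge\nu(p>r)>0$. Therefore
$$\pi(H\circ p)\ge H(r)\,\pi(p>r)>H(r)^2\,\nu(p>r),$$
which gives $G'<0$ almost everywhere on $(0,p_+)$. ∎

**Corollary 4.3.** *Let $t_j=j(j+1)/2$, let $p$ be nonconstant, and let $h=p/p_+$. Suppose that $T\to\infty$, $n/T\to\infty$ and $n/(kT)\to0$. Then $\mathbb E|\widehat\pi_n(h)-\pi(h)|^2$*

- *tends to zero if $n/T^2\to0$;*
- *tends to $B(\sqrt{2\tau})^2$ if $n/T^2\to\tau\in(0,\infty)$, and this limit is positive for all sufficiently large $\tau$;*
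- *is asymptotic to $2b_\infty^2T^2/n$ if $n/T^2\to\infty$.*

*Proof.* Here $\beta=1$ and $m\sim\sqrt{2n}$. Thus (3) holds, $\ell\sim\sqrt{2n}/T$, and $T/n=o(1\wedge\ell^{-2})$. Apply Theorem 4.1 and Proposition 4.2. ∎

On the scale $n\asymp T^2$, every fixed proposal in the family has error $O(1/T)$. The failure of the trained sampler on this scale needs only $k/\sqrt n\to\infty$, so there may be far fewer parameters than training points. For general $\beta$ the corresponding scale is $n\asymp T^{1+1/\beta}$. Given enough cells, a smaller $\beta$ postpones the failure without removing it.

**Remark 4.4.** The results of this section also hold for smooth families whose edges are thin enough, depending on $(T,k,n)$. For a fixed triple, the probability that $X_1$ or some proposal lies in $E$ tends to zero as the edges shrink. Outside this event, the fitted weights depend only on the cell counts and the heights of the $\phi_i$. By uniqueness, they converge to the histogram weights. Hence the law of $(X_1,\dots,X_n)$ converges in total variation.

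**Remark 4.5.** All lower bounds concern exact likelihood maximization in families that can resolve individual states. We do not determine the behavior as $n\to\infty$ for a fixed finite partition. We also make no claim about regularized or incompletely trained neural flows.

## Appendix A. Proofs of Theorems 3.1 and 3.2

Let $p\equiv1$ and $\varepsilon_0=2^{-9}$, and write $D_n=D_n(T)$.

**Lemma A.1.** *For $N\in\mathbb N$ and $\Phi\ge1$ there is a $v=v(N,T,\Phi)>0$ with the following property. Let $I$ be a union of cells of length at most $v$, with $\nu(I)=\varepsilon\le\varepsilon_0$. Suppose that $\phi_i\le\Phi$ for all other cells. Then, for every schedule and $n\le N$,*
$$\mathbb EN_n(I)\le\varepsilon n-\frac{\varepsilon D_n}8+400\,T.\tag{5}$$
*If $\varepsilon=\varepsilon_0$, then also, with an absolute constant $c_1>0$,*
$$\mathbb E|N_n(I)-\varepsilon n|\ge c_1n(1+n/T)^{-1/2}.\tag{6}$$

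*Proof.* **A decomposition of the kernel.** Write the current proposal as $q=\lambda+g$. By (1),
$$\kappa(x,y)=\lambda+\min\{g(x),g(y)\}.$$
We may therefore generate each step as follows.

- With probability $\lambda$, independently of the past, it is a *refresh*: the new state is drawn from $\nu$.
- Otherwise it is *internal*: we draw $y$ from the density $g/(1-\lambda)$ and accept it with probability $\min\{1,g(x)/g(y)\}$.

We count step 1 as a refresh. Let $\chi_i$ indicate that the most recent refresh up to time $i$ landed in $I$. Given the refresh times, the refresh points are independent and uniform.

Let $\Omega_i$ be the event that, up to time $i$, the chain has neither visited $E\cap I$ nor made an internal move from $I^c$ to $I$. Every density in the family gives $E\cap I$ mass at most $2\eta v\le v$, and so does $\nu$. Moreover, $g\le\Phi$ on $I^c$, and $g$ is supported on at most $N$ cells. Thus each step is an internal move from $I^c$ to $I$ with probability at most $N\Phi v$. Consequently,
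$$\mathbb P(\Omega_n^c)\le N(N\Phi+1)v,\qquad \mathbb 1_I(X_i)\le\chi_i\ \text{ on }\Omega_i.\tag{7}$$
Choose $v$ so small that
$$N\Phi v\le\varepsilon_0\lambda,\qquad \frac1{2Nv}\ge\Phi+1,\qquad N^2(N\Phi+1)v\le1.$$

**Few data points lie in $I\cup E$.** Let $y_i=\mathbb 1_{I\cup E}(X_i)$. Given the past, if $y_i=0$ then $y_{i+1}=1$ with probability at most $\lambda\varepsilon+N\Phi v+2\eta\le3\varepsilon_0\lambda$. If $y_i=1$, a refresh gives $y_{i+1}=0$ with probability at least $\lambda/2$. Hence
$$(1+y_{t+1})\exp\big(\tfrac\lambda4N_t(I\cup E)-3\varepsilon_0\lambda t\big),\qquad 0\le t<n,$$
is a supermartingale with initial value at most 2. Call epoch $j$ *bad* if $N_{t_j}(I\cup E)>t_j/20$. Markov's inequality gives
$$\mathbb P(\text{epoch $j$ is bad})\le2e^{-t_j/(160T)}.\tag{8}$$

**The beginning of an epoch.** Call a step $i\in\{2,\dots,n\}$ *idle* if its epoch has had no refresh up to and including step $i$. Given the past, the expected number of idle steps in epoch $j$ is
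$$\sum_{r=1}^{L_j}(1-\lambda)^r\in\big[\tfrac14(L_j\wedge T),\ L_j\wedge T\big].$$
So the expected total number of idle steps is at least $D_n/4$. By (8), the expected number in bad epochs is at most
$$2\sum_je^{-t_j/(160T)}(L_j\wedge T)\le2e^{1/160}\sum_{i\ge1}e^{-i/(160T)}\le323\,T.$$

Let $Z$ count the idle steps $i$ for which $X_i\in I$ and $\Omega_i$ holds. Let $Z'$ count the idle steps $i$ for which $X_{i-1}\in I$ and $\Omega_{i-1}$ holds. Every step counted by $Z$ is counted by $Z'$.

If $i$ is counted by $Z'$, then either $i-1$ is counted by $Z$, or $i-1$ is an adaptation time with $\chi_{i-1}=1$. Thus
$$\mathbb EZ'\le\mathbb EZ+\varepsilon m(n)\le\mathbb EZ+\varepsilon D_n .$$

Consider a step $i$ counted by $Z'$ in an epoch $j$ that is not bad. Internal moves stay within the cells visited by time $t_j$, so $X_{i-1}$ lies in such a cell. Lemma 2.2(b) gives $g(X_{i-1})\ge\Phi$. Every internal proposal outside $I$ is therefore accepted.

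By Lemma 2.2(a), the weights $u_l$ of the cells in $I$ sum to at most $1/19$. Hence the chain remains in $I$ with conditional probability at most $2/19\le1/9$. It follows that
$$\mathbb EZ\le\tfrac19(\mathbb EZ+\varepsilon D_n)+323\,T,\qquad\text{so}\qquad \mathbb EZ\le\frac{\varepsilon D_n}8+364\,T .$$

The sum of $\chi_i$ over the steps that are not idle has expectation at most $\varepsilon(n-D_n/4)$. Adding $\mathbb EZ$ and $n\mathbb P(\Omega_n^c)\le1$ proves (5).

**Fluctuations.** Let $\varepsilon=\varepsilon_0$ and $U=\sum_{i\le n}(\varepsilon-\chi_i)$. Condition on the refresh times. They divide $\{1,\dots,n\}$ into $R$ intervals, with a vector $s$ of lengths. Conditionally, $U$ is centered, with second moment $\varepsilon(1-\varepsilon)\|s\|_2^2$ and fourth moment at most $3\|s\|_2^4$.

By Hölder's inequality, the conditional mean of $U_+$ is at least $2c_1\|s\|_2\ge2c_1n/\sqrt R$, for an absolute $c_1>0$. Since $\mathbb ER\le1+n/T$, Jensen's inequality gives
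$$\mathbb EU_+\ge2c_1n(1+n/T)^{-1/2}.$$
On $\Omega_n$ we have $\varepsilon n-N_n(I)\ge U$. After decreasing $v$ if necessary, (7) yields (6). ∎

*Proof of Theorem 3.1.* Divide $I=[0,\varepsilon_0)$ into finitely many cells of length at most $v(N,T,4)$, and let $[\varepsilon_0,1]$ be one further cell. Take $h=\mathbb 1_I$. By (6),
$$e_n\ge\tfrac12c_1^2\min\{1,T/n\}.$$
If $\varepsilon_0D_n\ge6400\,T$, then (5) shows that the absolute bias is at least $\varepsilon_0D_n/(16n)$. Otherwise,
$$(D_n/n)^2\le D_n/n\le(6400/\varepsilon_0)\min\{1,T/n\}.$$
The claim follows in both cases. ∎

*Proof of Theorem 3.2.* Let $\varepsilon_r=2^{-r}\varepsilon_0$ and $I_r=(0,\varepsilon_r)$ for $r\ge0$. Choose $n_0<n_1<\cdots$ such that
$$\varepsilon_rm(n)\ge6400\,T\quad\text{and}\quad\delta_n\le(\varepsilon_r/16)^2\qquad\text{for all }n\ge n_r .$$

Start with the cell $[\varepsilon_0,1]$. Suppose that $[\varepsilon_r,1]$ has been divided into finitely many cells. Let $\Phi_r$ be twice the reciprocal of their smallest length, and put $v_r=v(n_{r+1},T,\Phi_r)$. Divide $I_r\setminus I_{r+1}$ into finitely many cells of length at most $\min_{l\le r}v_l$, and continue.

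In the resulting partition, Lemma A.1 applies to $I_r$ with $N=n_{r+1}$. For $n_r\le n<n_{r+1}$, the absolute bias of $\widehat\pi_n(\mathbb 1_{I_r})$ is thus at least $\varepsilon_rm(n)/(16n)$. Squaring proves the theorem. ∎

## Appendix B. Proof of Theorem 4.1

All limits are taken along the sequence in (3), and $o_{\mathbb P}$ refers to convergence in probability. Constants may depend on $p$, $h$ and $\beta$. Put $\Lambda=T(1\wedge\ell)$, so that $\Lambda/\sqrt T\to\infty$. We use $S_j$ and $\mathcal F_j$ from the proof of Proposition 2.3.

Let $V_j$ be the union of the cells visited by time $t_j$. Since $n/(kT)\to0$, eventually the proposal in every epoch $j\le m$ is
$$q=\lambda\ \text{ on }V_j^c,\qquad q=\big(1-\lambda\nu(V_j^c)\big)\frac{kN_{t_j}(A_i)}{t_j}\ge\frac{\lambda p_+}{p_-}\ \text{ on }A_i\subseteq V_j.\tag{9}$$
Indeed, this is the maximizer when the constraint $q\ge\lambda$ is dropped on visited cells, and it satisfies that constraint.

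Each step discovers a new cell with conditional probability at most $\lambda$. Hence $\mathbb E\nu(V_m)\le(1+\lambda n)/k\to0$. Fix a deterministic $\gamma\to0$ such that $\mathbb P(\nu(V_m)>\gamma)\to0$.

Epoch $j$ starts in $V_j$. For $0\le r\le L_j$, set $Y_r^j=\partial$ if $X_{t_j},\dots,X_{t_j+r}$ all lie in $V_j$. Otherwise set $Y_r^j=X_{t_j+r}$.

**Lemma B.1.** *Condition on $\mathcal F_j$ and suppose that $\nu(V_j)\le\gamma$. Then, eventually, $Y^j$ is a Markov chain with invariant law $\pi$ and contraction coefficient at most $1-\lambda/(2p_+)$. Uniformly in $j$, $r$ and the past,*
$$\|\operatorname{Law}(Y_r^j)-\operatorname{Law}(\xi_{r/T})\|_{\rm tv}\to0,\qquad \mathbb P(Y_r^j\in V_j)\to0 .$$

*Proof.* By (1) and (9), a proposal in $V_j^c$ is always accepted from $V_j$. Thus $Y^j$ leaves $\partial$ with density $\lambda\mathbb 1_{V_j^c}$ and afterwards follows $K_q$. From every state, its transition density is at least $\lambda p\mathbb 1_{V_j^c}/p_+$. This proves the first assertion.

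From $x\in\{\partial\}\cup V_j^c$, the chain moves to $y\in V_j^c$ with density $\lambda J(x,y)$, and it enters $V_j$ with probability $O(\lambda\gamma)$. The same holds for $(\xi_{r/T})_r$, up to an error $O(\lambda^2)$. The two can therefore be coupled for $MT$ steps with failure probability $O(M(\gamma+\lambda))$.

After $MT$ steps, both laws are within $e^{-M/(2p_+)}$ of $\pi$. Letting $M\to\infty$ slowly proves the uniform convergence. Finally, $\nu\le\pi/p_-$ and invariance give $\mathbb P(\xi_s\in V_j)\le\pi(V_j)/p_-=O(\gamma)$ for all $s$. ∎

Call a sequence of indices $j<m$ *admissible* if $j/m$ is bounded away from zero. For such indices put $\ell_j=j^\beta/T$. Then
$$t_j\sim\frac{j\ell_jT}{1+\beta},\qquad L_j\sim\ell_jT,\qquad \frac{t_j}T\to\infty,\qquad \frac{L_j}{\sqrt T}\to\infty .$$

**Lemma B.2.** *Let $j$ be admissible, and let $M_j$ be the number of cells in $V_j$. For some constant $c_2>0$,*
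$$\mathbb P(M_j\ge c_2t_j/T)\to1,\qquad \pi(\bar h\mid V_j)=\frac{a_{\ell_j}(p\bar h)}{a_{\ell_j}(p)}+o_{\mathbb P}(1).$$

*Proof.* Let $x_1,\dots,x_{M_j}$ be the first points visited in these cells. We claim that, for bounded measurable $f$,
$$\frac T{t_j}\sum_{l\le M_j}f(x_l)=\frac{1+\beta}{\ell_j}\,a_{\ell_j}(f)+o_{\mathbb P}(1).\tag{10}$$

The point $x_1=X_1$ contributes $o(1)$. By (1) and (9), the increment of the sum at step $t_i+r+1$ of an epoch $i<j$ has conditional mean
$$\lambda Jf(Y_r^i)+O\big(\lambda\nu(V_m)+\lambda\mathbb 1\{Y_r^i\in V_i\}\big).$$
Its conditional variance is $O(\lambda)$. After multiplication by $T/t_j$, the martingale part therefore has variance $O(T/t_j)\to0$.

We may discard the epochs with $\nu(V_i)>\gamma$. This condition is $\mathcal F_i$-measurable, and with probability tending to one there are no such epochs. By Lemma B.1, the error terms contribute $o_{\mathbb P}(1)$. So the left side of (10) equals
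$$\frac1{t_j}\sum_{i<j}\sum_{r<L_i}Jf(Y_r^i)+o_{\mathbb P}(1).$$

By (2), each inner sum has variance $O(L_iT)$ given $\mathcal F_i$. Replacing the inner sums by their conditional means thus causes a mean squared error $O(T/t_j)$. Lemma B.1 then turns the expression into
$$\frac1{t_j}\sum_{i<j}\sum_{r<L_i}\mathbb E[Jf(\xi_{r/T})]+o_{\mathbb P}(1)=\frac T{t_j}\sum_{i<j}\int_0^{i^\beta/T}\mathbb E[Jf(\xi_s)]\,ds+o_{\mathbb P}(1).$$
The last sum equals $ja_{\ell_j}(f)+O(\ell_j)$, which proves (10).

Taking $f=1$ and using $p_-/p_+\le J\le1$ gives $M_j\asymp t_j/T$ with probability tending to one. Since $k\to\infty$, for continuous $f$ we have
$$k\int_{V_j}f\,d\nu=\sum_{l\le M_j}f(x_l)+o(M_j).$$
Apply this and (10) to $f=p\bar h$ and $f=p$. ∎

It remains to show that the chain equilibrates inside $V_j$ before leaving it. We use the usual coupling of independence samplers, cf. [13].

**Lemma B.3.** *Consider an IMH chain started at $x$, with target $\pi'$, proposal $q'$ and weight $w=d\pi'/dq'$. Suppose that $\pi'(w>W)\le\delta\le1/2$, and put $\epsilon_r=\delta+e^{-r/(2W)}$.*

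*(a) If $w(x)\le W$, its law after $r$ steps is within $\epsilon_r$ of $\pi'$ in total variation.*

*(b) For any $x$ and $A$, the probability that it has accepted a proposal and lies in $A$ after $r$ steps is at most $\pi'(A)+\epsilon_r$.*

*Proof.* Drive the chain and a stationary copy by the same proposals $y_i$ and uniform variables $U_i$. A proposal is accepted when $\zeta_i=w(y_i)/U_i$ is at least the current weight. Let $\zeta^*=\max_{i\le r}\zeta_i$.

All proposed weights are at most $\zeta^*$. Hence a chain with initial weight at most $\zeta^*$ accepts at the maximizing index. A chain with larger initial weight never moves.

Since $\mathbb P(\zeta_i\ge W)\ge\pi'(w\le W)/W\ge1/(2W)$, with probability at least $1-\epsilon_r$ we have $\zeta^*\ge W$ and the stationary copy has initial weight at most $W$. On this event the chains agree at time $r$, unless $w(x)>\zeta^*$. Both claims follow. ∎

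**Lemma B.4.** *For admissible $j$, we have $\mathbb E[S_j\mid\mathcal F_j]=Tb(\ell_j)+o_{\mathbb P}(\Lambda)$.*

*Proof.* Let $\widetilde K_j$ be the IMH kernel with target $\pi(\cdot\mid V_j)$ and proposal $q(\cdot\mid V_j)$. The chain stays in $V_j$ for the first $r$ steps exactly when the first $r$ proposals lie there. Conditionally on this event, it follows $\widetilde K_j$. Thus
$$\mathbb E[S_j\mid\mathcal F_j]=\sum_{r=1}^{L_j}\big(1-\lambda\nu(V_j^c)\big)^r\,\widetilde K_j^r\bar h(X_{t_j})+\sum_{r=1}^{L_j}\mathbb E[\bar h(Y_r^j)\mid\mathcal F_j].\tag{11}$$

On $\{\nu(V_j)\le\gamma\}$, Lemma B.1 shows that the terms of the second sum are $O(e^{-r/(2p_+T)})$. They also differ uniformly by $o(1)$ from $\mathbb E\bar h(\xi_{r/T})$. Hence the second sum equals
$$T\int_0^{\ell_j}\mathbb E\bar h(\xi_s)\,ds+o_{\mathbb P}(\Lambda).$$
We treat the first sum in three steps. Put $\theta=\lceil\sqrt T\rceil$. Call a visited cell *light* at time $t$ if it contains fewer than $\theta$ of the states $X_1,\dots,X_t$, counted with multiplicity.

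**Few cells are light.** After discovering a new cell, the chain moves with probability at most $\lambda/p_-$ per step, until its next move or the end of the epoch. So the cell receives at least $\theta$ points with probability $1-O(\theta\lambda)$, unless it is discovered in the last $\theta$ steps of an epoch. The expected number of light cells at time $t_j$ is therefore at most
$$1+O(t_j\theta\lambda^2)+j\theta\lambda=o(t_j/T).$$
By Lemma B.2, the light cells have mass $o_{\mathbb P}(1)$ under $\pi(\cdot\mid V_j)$.

By (9), the weight of $\widetilde K_j$ on $A_i$ is at most $p_+t_j/(p_-M_jN_{t_j}(A_i))$. Thus there are a deterministic $\delta\to0$ and $W=O(\sqrt T)$ such that, with probability tending to one,
$$\text{the light cells have conditional mass at most }\delta,\text{ and the weight is at most }W\text{ elsewhere.}\tag{12}$$
We choose $\delta$ and $W$ so that this holds for $j-1$ as well.

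**The starting cell is not light.** Condition on $\mathcal F_{j-1}$, and assume (12) for $j-1$ and $\nu(V_{j-1})\le\gamma$. Eventually $L_{j-1}\ge\theta$.

Suppose first that the chain stays in $V_{j-1}$ throughout epoch $j-1$. If it accepts no proposal, its cell receives at least $\theta$ points. By Lemma B.3(b), the probability that it accepts a proposal and ends in a light cell is at most $2\delta+e^{-L_{j-1}/(2W)}=o(1)$.

Next, $Y^{j-1}$ is constant during the last $\theta$ steps of the epoch with probability $1-o(1)$. Indeed, by Lemma B.1 it lies outside $V_{j-1}$ at the beginning of those steps with probability $1-o(1)$. From there it moves with probability $O(\lambda)$ per step. If it is constant and the chain has left $V_{j-1}$, the final cell again receives at least $\theta$ points.

Therefore, with probability tending to one, the cell of $X_{t_j}$ is not light at time $t_j$.

**Conclusion.** By (12) and Lemma B.3(a), with probability tending to one,
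$$\widetilde K_j^r\bar h(X_{t_j})=\pi(\bar h\mid V_j)+O\big(\delta+e^{-r/(2W)}\big)\qquad\text{for all }r.$$
The geometric weights in (11) sum to $T(1-e^{-\ell_j})+o_{\mathbb P}(\Lambda)$, and $W=o(\Lambda)$. Hence the first sum in (11) equals
$$T(1-e^{-\ell_j})\,\pi(\bar h\mid V_j)+o_{\mathbb P}(\Lambda).$$
Lemma B.2 completes the proof. ∎

*Proof of Theorem 4.1.* All proposals satisfy $p/q\le p_+T$. As in Proposition 2.3,
$$\mathbb E\Big|n\big(\widehat\pi_n(h)-\pi(h)\big)-\sum_{j\le m}\mathbb E[S_j\mid\mathcal F_j]\Big|^2=O(nT).\tag{13}$$

Both $\mathbb E[S_j\mid\mathcal F_j]$ and $Tb(j^\beta/T)$ are bounded by a constant times $\Lambda$. Lemma B.4 holds for every admissible sequence. It therefore holds in $L^2$, uniformly over $\alpha m\le j<m$, for each fixed $\alpha>0$. The remaining indices contribute $O((\alpha m+1)\Lambda)$. Letting $\alpha\to0$, we obtain in $L^2$
$$\sum_{j\le m}\mathbb E[S_j\mid\mathcal F_j]=T\sum_{j\le m}b\big(\ell(j/m)^\beta\big)+o(m\Lambda).$$

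By Proposition 4.2, $b(s)/(1\wedge s)$ is continuous, with finite limits at $0$ and $\infty$. Thus the functions $v\mapsto b(\ell v^\beta)/(1\wedge\ell)$ are uniformly bounded on $(0,1]$ and equicontinuous on each $[\alpha,1]$. The right side above is consequently
$$mT\int_0^1b(\ell v^\beta)\,dv+o(m\Lambda).$$
Since $n\sim m\ell T/(1+\beta)$, division by $n$ gives $B(\ell)+o(1\wedge\ell^{-1})$. Together with (13), this proves the theorem. ∎
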